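# Thompson Sampling Can Be Made Private Without Changing Its Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling with Gaussian priors is known to be differentially private as it stands. However, the known bounds on $\epsilon$ grow with the horizon $T$, and the known ways to make $\epsilon$ small change how the algorithm explores. We show that, after a warm start, it is enough to change the order in which the algorithm receives its rewards. With $\tilde O(1/(\sigma^2\epsilon^2))$ pre-pulls per arm and a data-independent shuffle of the feedback, Thompson Sampling is $(\epsilon,\delta)$-differentially private on all inputs. No reward is perturbed and the posterior is not inflated. For arbitrary reward distributions on $[0,1]$ with variance at least $\sigma^2$, the entire action sequence has the law of ordinary warm-started Thompson Sampling, up to total variation $\delta/T$. We then prove that this number of pre-pulls is optimal up to logarithmic factors. Finally, we show that no black-box argument can give the result: the same guarantee for UCB1 requires $\Omega(T^{1/5})$ pre-pulls.

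## 1 Introduction

Thompson Sampling [Tho33] plays each arm with the posterior probability that it is the best one. Low regret [AG17] is only one reason to use it. An experimenter may also rely on how it divides subjects among similar treatments, on when a stopping rule fires, or on a test calibrated by simulating it. These are properties of the law of its action sequence, and a private algorithm with a similar regret bound need not share any of them.

Ou, Avella Medina and Cummings [OAC24] observed that the Gaussian version of the algorithm is already differentially private (DP), so that privacy comes with no change in behavior. Their guarantee is $\sqrt{T/2}$-Gaussian DP, which gives $\epsilon$ of order $T$. With $b$ pre-pulls per arm and the sampling variance multiplied by $c$, the parameter becomes $\sqrt{T/(c(b+1))}$. Making this constant takes $c(b+1)=\Omega(T)$, and the algorithm then no longer resembles Thompson Sampling. This leaves open whether a small $\epsilon$ is compatible with unchanged behavior.

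We show that it is. Our algorithm makes polylogarithmically many pre-pulls and then passes each arm's rewards to Thompson Sampling in a randomly permuted order. A permutation of i.i.d. rewards is again i.i.d., so the law of the actions is preserved whatever the reward distributions are. Our main theorem is that this reordering, guarded by a test that the rewards are not nearly constant, gives $(\epsilon,\delta)$-DP for any desired $\epsilon$.

The proof uses the posterior noise in a new way. Swapping rewards at random makes the running sums fluctuate by much more than one reward. These fluctuations may lie on a lattice, and then they cannot hide a single reward that is off the lattice. A small amount of posterior noise erases the lattice and turns the fluctuations into Gaussian noise of much larger variance. The posterior noise is recovered in this conversion, so it can be reused for every group of swaps.

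We complement the theorem with two lower bounds. The first shows that $\Omega(1/(\sigma^2\epsilon^2))$ pre-pulls are necessary, where $\sigma^2$ is the lower bound on the reward variance. The second shows that the deterministic algorithm UCB1 [ACF02] needs polynomially many. The randomness of Thompson Sampling therefore gives it a provable privacy advantage, even at constant $\epsilon$.

### 1.1 Related Work

The closest work is [OAC24]. Earlier, Tossou and Dimitrakakis [TD18] announced $\epsilon=O(\log^2T)$ for the unmodified algorithm, with a proof sketch, and proposed inflating the variance to reduce it. Hu et al. [HHZ+25] combine Thompson Sampling with UCB. They obtain $\tilde O(T^{(1-\alpha)/4})$-Gaussian DP with regret $O(N\log^{1+\alpha}T/\Delta)$ for $\alpha\in[0,1]$. The privacy of exploration noise has also been studied for value iteration [LGB+26] and Gaussian processes [Mac26].

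Other algorithms add noise to the reward statistics [MT15, SS19, HH22]. The best of these have additive regret cost $O(N\log T/\epsilon)$, which is smaller than ours. They do not aim to preserve the law of a given algorithm.

One could try to preserve the law by feeding the algorithm private synthetic rewards. Private samplers exist for finite alphabets and Gaussian families [RSSS21, CN24, ZYE26]. Such an approach would apply equally to UCB1, so Theorem 5 rules it out for general bounded rewards.

We borrow several ideas. Our schedule follows the binary tree used in continual counting [DNPR10, CSS11], and our variance test is an instance of propose-test-release [DL09]. Lemma 2 charges near-threshold rounds to positive answers, as in sparse vector analyses [HR10, KMS21, CL23]. Erasing a lattice with Gaussian noise is familiar from [MR07], and shuffling is known to amplify privacy [EFM+19]. Noiseless privacy [BBG+11] also hides one record behind the variability of the others, but it assumes that they are random. Our privacy guarantee is worst-case.

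## 2 Model and Preliminaries

There are $N\ge2$ arms and $T$ rounds. In round $t$ a policy plays an arm $a_t$ and receives a reward $r_t\in[0,1]$. In a *stochastic instance*, the rewards of arm $i$ are i.i.d. with mean $\mu_i$, independently across arms. With $\Delta_i=\max_j\mu_j-\mu_i$, the expected regret is $\mathrm{Reg}_T=\mathbb E\sum_t\Delta_{a_t}$. We write $\mathcal D_\sigma$ for the set of all distributions on $[0,1]$ with variance at least $\sigma^2$.

Logarithms are natural unless a base is shown. We write $d_{TV}$ for total variation distance, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

### 2.1 Thompson Sampling

The algorithm $\mathrm{TS}_b$ first pulls every arm $b$ times. In each later round it draws independent samples
$$\theta_i\sim\mathcal N\Big(\frac{S_{i,n_i}}{n_i+1},\frac1{n_i+1}\Big)$$
and plays $\arg\max_i\theta_i$. Here $n_i$ is the number of rewards it has received for arm $i$, and $S_{i,n}$ is the sum of the first $n$ of them. Thus $\mathrm{TS}_0$ is the algorithm of [AG17], and $\mathrm{TS}_b$ is Algorithm 2 of [OAC24] with $c=1$.

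**Definition 1.** Let $\pi$ be a policy that begins with $b$ pre-pulls per arm. A policy $\pi'$ is a *$\gamma$-copy of $\pi$ on $\mathcal D_\sigma$ with $B$ pre-pulls*, where $B\ge b$, if the following holds. It begins by pulling every arm $B$ times. On every instance with all arms in $\mathcal D_\sigma$, the joint law of its remaining $T-NB$ actions is within total variation $\gamma$ of the law of the first $T-NB$ actions that $\pi$ takes after its own pre-pulls.

### 2.2 Differential Privacy

The output of a policy is its action sequence. We allow rewards to be chosen adaptively, as in [JRSS23]. An *environment* maps each prefix $(a_1,\dots,a_t)$ to a reward $r_t\in[0,1]$. Two environments are *neighbors* if, along every action sequence, they differ in at most one round.

**Definition 2** ([DMNS06]). A policy is $(\epsilon,\delta)$-DP if $\Pr_{\mathcal E}[A]\le e^\epsilon\Pr_{\mathcal E'}[A]+\delta$ for all neighbors $\mathcal E,\mathcal E'$ and all sets $A$ of action sequences.

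Fixed reward streams, as used in [OAC24], are a special case. We recall that adding $\mathrm{Lap}(1/\epsilon)$ noise to a statistic of sensitivity one is $(\epsilon,0)$-DP.

## 3 Shuffled Thompson Sampling is DP

**Theorem 1** (Informal version of Theorems 2 and 3). *For some $b=\tilde O(1/(\sigma^2\epsilon^2))$, the algorithm $\mathrm{TS}_b$ has an $(\epsilon,\delta)$-DP copy on $\mathcal D_\sigma$ with $2b$ pre-pulls.*

Fix $\epsilon,\delta\in(0,1]$ and $\sigma\in(0,1/2]$. Let $C_0$ be a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. Put
$$\Lambda=\lceil C_0\log(NT/\delta)\rceil,\qquad V=C_0\Lambda^2/\epsilon,\qquad \ell=\lceil C_0V/\sigma^2\rceil .$$
Let $R$ be the power of two in $[\Lambda^3V,2\Lambda^3V)$, and put
$$m=R\Lambda\ell,\qquad F=64000\Lambda^5,\qquad b=Fm=O\Big(\frac{\log^{13}(NT/\delta)}{\sigma^2\epsilon^2}\Big).\tag{1}$$

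Each arm has a first-in-first-out queue of rewards and a scheduler, which delivers those rewards in consecutive *frames*. For $f\ge1$, let $g(f)$ be the largest power of two that divides $f$ and is at most $\max\{1,f/F\}$. For a list $x$ of rewards, let $\mathrm{SS}(x)=\min_{u\in[0,1]}\sum_j(x_j-u)^2$. This statistic has sensitivity at most one.

> **Algorithm 1: Scheduler for one arm.** For $f=1,2,\dots$, when the first reward of frame $f$ is requested:
> 1. *Open* the frame by removing two *batches* of $2m$ rewards each from the queue.
> 2. For each batch $x$, abort if $\mathrm{SS}(x)+\mathrm{Lap}(2/\epsilon)<m\sigma^2/4$.
> 3. Shuffle each batch uniformly and cut it into two lists of length $m$, called *lanes*. Assign one lane to frame $f$ and the other to frame $f+g(f)$.
> 4. Deliver the lanes assigned to frame $f$ in a fixed round-robin order, one reward per request.

> **Algorithm 2: Shuffled Thompson Sampling.**
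> 1. Pull every arm $2b$ times and put the rewards in its queue.
> 2. Request $b$ rewards from each scheduler and give them to $\mathrm{TS}_b$ as its pre-pulls.
> 3. In each remaining round, play the arm chosen by $\mathrm{TS}_b$ and append the reward to that arm's queue. Give $\mathrm{TS}_b$ the next reward from that arm's scheduler.
> 4. If any scheduler aborts, play arm 1 from then on.

We say that the $n$th delivered reward has *position* $n$. The set of positions occupied by each lane is deterministic.

**Lemma 1.** *(a) Every frame $f\le2T$ has between $2$ and $4\Lambda$ lanes. (b) The queues never run out. (c) From any starting point, the iteration $f\mapsto f+g(f)$ exceeds $T$ within $CF\Lambda$ steps.*

### 3.1 Privacy Guarantees

The analysis rests on three further lemmas. All proofs for this subsection, and the proof of Lemma 1, are in Appendix A.

Thompson Sampling may draw up to $T$ samples from the same posterior. The next lemma shows that one noisy reading of each running sum is enough to simulate its decisions. The reason is that an accurate sample is needed only when the arm is close to winning, and in such a round it wins with constant probability.

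**Lemma 2.** *Fix an arm $i$. There is a simulator that sees the rewards of the other arms, but for arm $i$ sees only one reading $S_{i,n}+Z_n$ for each count $n\geq1$ at which a decision is made. The $Z_n\sim\mathcal N(0,n/(10\Lambda)^3)$ are independent. From any starting state, and for any rule that generates rewards from past actions and independent coins, its next $T$ actions are within total variation $4Te^{-\Lambda}$ of those of Thompson Sampling.*

Next, a sum of random signs plus a little Gaussian noise contains a large Gaussian component.

**Lemma 3.** *Let $\xi_l$ be independent fair signs, let $|d_l|\le1$, and suppose $D=\sum_ld_l^2\ge C_0\Lambda^2$. There is a distribution $\rho$ on $\mathbb R$ such that*
$$d_{TV}\Big(\mathrm{Law}\big(\textstyle\sum_l\xi_ld_l\big)*\mathcal N(0,4\Lambda),\ \rho*\mathcal N(0,D/2)\Big)\le C\sqrt D\,e^{-\Lambda}.$$

We use Lemma 3 to turn the shuffles of the other batches into Gaussian noise. The shuffle of the batch that contains the changed reward has a different role, which is to hide that reward's position. The bound below is quadratic in $\beta$, and this is what gives the optimal dependence on $\epsilon$.

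**Lemma 4.** *Let $h_1,\dots,h_M$ be vectors of Euclidean norm at most $\beta\le1/2$, whose average $\bar h$ has norm $\alpha$. For $x\in[0,1]^M$, let $Q_x$ be the law of $\sum_jx_jh_{\pi(j)}+W$, where $\pi$ is a uniform permutation and $W$ is an independent standard Gaussian vector. If $x$ and $x'$ differ in one coordinate, then for every event $A$,*
$$Q_x(A)\le e^{\epsilon_1}\big(Q_{x'}(A)+Ce^{-\Lambda}\big),\qquad\epsilon_1=\alpha\sqrt{2\Lambda}+12\beta^2\Lambda .$$

A changed reward shifts all later running sums. The noise from a batch opened in frame $f$ masks this shift between frames $f$ and $f+g(f)$. By Lemma 1(c), polylogarithmically many such stretches reach the horizon. This gives our main result.

**Theorem 2.** *Algorithm 2, with the parameters in (1), is $(\epsilon,\delta)$-differentially private.*

The theorem makes no assumption on the rewards. In particular, it holds against an observer who knows every reward but one.

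### 3.2 Regret Guarantees

No new regret analysis is needed, because the law of the actions is preserved. Proofs are in Appendix B.

**Theorem 3.** *Algorithm 2 is a $(\delta/T)$-copy of $\mathrm{TS}_b$ on $\mathcal D_\sigma$ with $2b$ pre-pulls. In particular, on every instance with arms in $\mathcal D_\sigma$,*
$$\mathrm{Reg}_T(\text{Algorithm 2})\le\mathrm{Reg}_T(\mathrm{TS}_b)+b\sum_i\Delta_i+1 .$$

For $T>bN+4/\min_{\Delta_i>0}\Delta_i^2$, [OAC24] bound $\mathrm{Reg}_T(\mathrm{TS}_b)$ by $bN+O(\sqrt{NT\log N})$. Algorithm 2 then has regret $O(\sqrt{NT\log N})+\tilde O(N/(\sigma^2\epsilon^2))$. At constant privacy, the best choice of $b$ and $c$ in their bounds gives order $T^{3/4}$.

The warm start can also be hidden, so that the copy imitates the original algorithm from its first round.

**Corollary 1.** *For $\delta\le\gamma\le1$, the algorithm $\mathrm{TS}_0$ has an $(\epsilon,\delta)$-DP $\gamma$-copy on $\mathcal D_\sigma$ with $O(\Lambda^2(Nb/\gamma)^3)$ pre-pulls. For fixed $N,\sigma,\epsilon,\gamma$, this is polylogarithmic in $T/\delta$.*

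**Remark 1.** We have not optimized the constants or the exponent 13. As stated, the bounds are informative only for very long horizons.

## 4 Lower Bounds on the Number of Pre-pulls

The results of this section apply to all private copies, including those that add noise. They are proved in Appendix C.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $N=2$, $\sigma,\epsilon\le c_0$, $\delta\le\epsilon$ and $T\ge1/(\sigma\epsilon)^2$. For any $b\ge0$, every $(\epsilon,\delta)$-DP $\frac1{10}$-copy of $\mathrm{TS}_b$ on $\mathcal D_\sigma$ has at least $c_0/(\sigma\epsilon)^2$ pre-pulls.*

After $n$ rounds, the actions of Thompson Sampling respond to a gap of order $\sigma/\sqrt n+1/n$. A private policy cannot respond to a gap much below $1/(n\epsilon)$, and comparing the two gives the bound. Taking $\sigma=1/(\epsilon\sqrt T)$ shows that the variance assumption is needed: a copy on all distributions on $[0,1]$ requires $\Omega(T)$ pre-pulls.

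Now consider UCB1, which after $b\ge1$ pre-pulls plays an arm maximizing the index $S_{i,n_i}/n_i+\sqrt{2\log t/n_i}$.

**Theorem 5.** *Let $N=2$, $\delta\le\epsilon\le1/100$, and let $T$ be sufficiently large. For any $b\geq1$, every $(\epsilon,\delta)$-DP $\frac1{10}$-copy of UCB1 on $\mathcal D_{1/3}$ has at least $T^{1/5}/2$ pre-pulls.*

The switching times of UCB1 reveal the fractional part of a running sum, and so they expose rare non-integer rewards. This is the information that the posterior noise erases in Lemma 3.

## 5 Conclusion

Up to logarithmic factors, $1/(\sigma^2\epsilon^2)$ pre-pulls are necessary and sufficient to run warm-started Thompson Sampling under $(\epsilon,\delta)$-DP with its behavior intact. This holds for all bounded rewards of variance at least $\sigma^2$, and it fails for UCB1. The correct logarithmic factors remain open, as do the optimal cost of copying $\mathrm{TS}_0$ and a version for pure or Gaussian DP.

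## Appendix A: Omitted Privacy Proofs

We use the following Chernoff bound. A sum of independent $[0,1]$-valued variables with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. The same bound holds for sampling without replacement [Hoe63].

### A.1 Proof of Lemma 1

(a) Fix a frame $f'\le2T$. For each power of two $G$, at most one $f$ has $g(f)=G$ and $f+G=f'$. At most $\Lambda$ powers are relevant, so the frame has between $2$ and $2+2\Lambda$ lanes.

(b) For each $G$, at most one multiple $f$ of $G$ satisfies $f\le f'<f+G$. So at most $2\Lambda$ lanes are waiting for a frame after $f'$. By (a), delivering position $n$ therefore requires at most $n+6\Lambda m\le n+b$ rewards from the queue. The arm has been pulled at least $n+b$ times by then.

(c) Since $g(f)$ divides $f+g(f)$, the value of $g$ never decreases along the iteration. If $2g(f)>f/F$, the step multiplies $f$ by at least $1+1/(2F)$. Otherwise, maximality forces $f$ to be an odd multiple of $g(f)$, and the step at least doubles $g$. Each kind of step occurs at most $CF\Lambda$ times before $f>T$. ∎

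### A.2 Proof of Lemma 2

While arm $i$ has count $n$, multiply all samples by $\sqrt{n+1}$. Arm $i$ is then played in round $t$ exactly when $\theta_t>\tau_t$. Here $\theta_t\sim\mathcal N(x,1)$ with $x=S_{i,n}/\sqrt{n+1}$, and $\tau_t$ is the largest rescaled sample of the other arms. The case $n=0$ needs no data, so assume $n\ge1$.

Put $\kappa=1/(16\Lambda)$ and $r=1/(8\sqrt\Lambda)$. Write $\theta_t=y_t+\zeta_t$ with independent $y_t\sim\mathcal N(x,\kappa^2)$ and $\zeta_t\sim\mathcal N(0,1-\kappa^2)$. For each count, draw one further value $y\sim\mathcal N(x,\kappa^2)$. Call round $t$ a *look* if $y+r+\zeta_t>\tau_t$. The simulator compares $y_t+\zeta_t$ with $\tau_t$ at looks, and declares that arm $i$ loses in all other rounds. It gives up if it needs more than $2\Lambda$ looks at one count.

Whether a round is a look does not depend on $y_t$. So the simulator needs only a list of $2\Lambda+1$ independent $\mathcal N(x,\kappa^2)$ variables per count. Their average has variance $\kappa^2/(2\Lambda+1)\ge(10\Lambda)^{-3}$, so it can be produced by rescaling the reading and adding noise. Given the average, the law of the list does not depend on $x$. Hence one reading suffices.

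It remains to bound the error, which we do along the true run. Except with probability $3Te^{-\Lambda}$, every round has $|y_t-y|\le r$ and $\theta_t-x\le\sqrt{2\Lambda}$. On this event the simulator's decisions are correct, and every look is *close*, meaning that
$$\theta_t>\tau_t-2r\quad\text{and}\quad z:=\tau_t-x\le\sqrt{2\Lambda}+2r .$$
The Gaussian hazard rate at $u$ is at most $\max\{u,0\}+1$. So, given the past and $\tau_t$, a close round is a win for arm $i$ with probability
$$\bar\Phi(z)/\bar\Phi(z-2r)\ge e^{-2r(\sqrt{2\Lambda}+2r+1)}\ge1/2 .$$
The first $2\Lambda$ close rounds at a given count are therefore all losses with probability at most $4^{-\Lambda}$. A union bound over the counts finishes the proof. ∎

### A.3 Proof of Lemma 3

The first law has a density $p$ with characteristic function $\psi(z)=e^{-2\Lambda z^2}\prod_l\cos(d_lz)$. Put $\tau^2=D/2+4\Lambda$, $a=4\sqrt\Lambda/\tau$ and $X=2\tau\sqrt\Lambda$.

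For complex $|u|\le1$ we have $\log\cos u=-u^2/2+O(|u|^4)$. Also $Da^4\le C/C_0$. Hence, for complex $|z|\le2a$,
$$\psi(z)e^{Dz^2/4}=e^{-\tau^2z^2/2}(1+E(z)),\qquad|E(z)|\le1/2 .$$
Define the real even function
$$\varphi(x)=\frac1{2\pi}\int_{-a}^a\psi(t)e^{Dt^2/4}e^{-itx}\,dt .$$
It satisfies $|\varphi|\le C/\tau$.

For $x\ge0$, move the contour down to $\operatorname{Im}z=-\min\{x/\tau^2,a/2\}$. The two vertical sides contribute at most $Cae^{-8\Lambda}$. There are two cases.

- If $x\le X$, the integrand on the horizontal side is $e^{-x^2/(2\tau^2)}e^{-\tau^2t^2/2}(1+E(z))$, where $t=\operatorname{Re}z$. Its integral has real part at least $e^{-2\Lambda}/(C\tau)$, so $\varphi(x)>0$.
- If $x>X$, the integrand there has modulus at most $2e^{-2\Lambda}e^{-\tau^2t^2/2}$, so $|\varphi(x)|\le Ce^{-2\Lambda}$.

Let $\varphi_0=\varphi\mathbf 1_{[-X,X]}\ge0$, and let $\phi$ be the density of $\mathcal N(0,D/2)$. Then $\varphi*\phi$ is the inversion integral for $p$ truncated to $[-a,a]$. We have $|\psi(t)|\le e^{-\tau^2t^2/2}$ for $|t|\le1$, and $|\psi(t)|\le e^{-2\Lambda t^2}$ for all real $t$. Therefore
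$$\|p-\varphi_0*\phi\|_\infty\le\int_{|t|>a}|\psi(t)|\,dt+\sup_{|x|>X}|\varphi(x)|\le Ce^{-2\Lambda}.$$

Outside $[-2X,2X]$, the density $p$ has mass at most $2e^{-4\Lambda}$, since it is sub-Gaussian with variance proxy $2\tau^2$. The function $\varphi_0*\phi$ has mass at most $2e^{-2\Lambda}\|\varphi_0\|_1\le C\sqrt\Lambda e^{-2\Lambda}$ there. Thus
$$\|p-\varphi_0*\phi\|_1\le CXe^{-2\Lambda}\le C\sqrt De^{-\Lambda}.$$
Let $\rho$ have density proportional to $\varphi_0$. Normalizing at most doubles the error. ∎

### A.4 Proof of Lemma 4

Suppose that the first coordinate varies, and call the output $O$. Let $J$ be uniform on $[M]$ and put $u=h_{\pi(1)}-h_{\pi(J)}$. Differentiating the Gaussian density gives
$$\partial_{x_1}Q_x(A)=\mathbb E\big[\mathbf 1_A(O)\langle h_{\pi(1)},W\rangle\big]=\mathbb E\big[\mathbf 1_A(O)\big(\langle\bar h,W\rangle+\langle u,W\rangle\big)\big].$$

Condition on $J$, and on $\pi$ up to exchanging $\pi(1)$ and $\pi(J)$. Then $u=\xi u_0$ for a fair sign $\xi$ and a fixed vector $u_0$ with $\|u_0\|\le2\beta\le1$. Moreover $O=o+\xi du_0+W$, where $o$ is fixed and $d=(x_1-x_J)/2$.

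Let $y=\langle u_0,O-o\rangle$. Then $\langle u,W\rangle=\xi y-d\|u_0\|^2$, and the conditional mean of $\xi$ given $O$ is $\tanh(dy)$. So we may replace $\langle u,W\rangle$ in the expectation by $y\tanh(dy)-d\|u_0\|^2$. Since $y=\|u_0\|Y_2+\xi d\|u_0\|^2$ for a standard normal $Y_2$, this quantity has absolute value at most
$$\tfrac12(y^2+\|u_0\|^2)\le4\beta^2(Y_2^2+1).$$

Write $\langle\bar h,W\rangle=\alpha Y_1$ with $Y_1$ standard normal, and put $\Gamma=\alpha|Y_1|+4\beta^2(Y_2^2+1)$. Gaussian tail bounds give $\mathbb E(\Gamma-\epsilon_1)_+\le Ce^{-\Lambda}$. Hence
$$|\partial_{x_1}Q_x(A)|\le\mathbb E[\mathbf 1_A(O)\Gamma]\le\epsilon_1Q_x(A)+Ce^{-\Lambda}.$$
Grönwall's inequality, over an interval of length at most one, gives the claim. ∎

### A.5 Proof of Theorem 2

We may assume $b\le T$, since otherwise no reward affects any action.

**Step 1: Isolating one batch.** Run the algorithm on two neighboring environments with the same coins. The runs take the same actions until the differing reward is removed from a queue. If that never happens, their outputs coincide. Otherwise, condition on all actions and coins before that moment. It suffices to prove the privacy inequality under this conditioning.

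The conditioning fixes an arm $i$, a frame $f_*$, and two versions $x,x'$ of one batch, which we call *sensitive*. They differ in one entry. All other past rewards agree, and the two environments agree on all continuations.

The test of the sensitive batch is $(\epsilon/2,0)$-DP, and the continuation after an abort is fixed. So it remains to prove the $(\epsilon/2,\delta)$ inequality given that this test passes. We call all other batches of arm $i$ that are opened in frames $f_*,\dots,T$ *helpers*. Each of these frames has at least one helper.

Let $s_p\in\mathbb R^T$ be the indicator of $\{n:n\ge p\}$. A reward $y$ delivered at position $p$ contributes $ys_p$ to the vector $S$ of running sums of arm $i$. By Lemma 2, at a cost of $4Te^{-\Lambda}$ in total variation, we may assume that the rest of the run accesses $S$ only through the coordinates of $S+Z$. Here $Z$ has independent Gaussian coordinates with variances
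$$v_n=\frac{\max\{n,b\}}{(10\Lambda)^3}\ge64\Lambda^2m\ge64\Lambda^6\ell V.\tag{2}$$
Coordinate $n$ is read only after position $n$ has been delivered, and coordinates $n<b$ are never read.

**Step 2: Finding independent signs in a helper.** Cut each lane into $R$ *cells*, each consisting of $\Lambda\ell$ consecutive positions of that lane. We identify a cell with its first position $c$. Its *range* is the interval from its first to its last position. By Lemma 1(a), a range has length at most $4\Lambda^2\ell$, and every position lies in at most $4\Lambda$ ranges.

View the $2R$ cells of a helper as the vertices of a hypercube in which the two lanes are opposite facets. The dimension is at most $\Lambda$, because $2R\le T$. For each edge $e=\{c,c'\}$, match $\ell$ positions of $c$ with $\ell$ positions of $c'$, using no position twice. Put $w_e=s_c-s_{c'}$.

A uniform shuffle has the same law as a uniform shuffle followed by an independent fair swap of each matched pair. Given the first shuffle, the helper contributes a fixed vector to $S$, plus a term
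$$U_e=\sum_{l=1}^\ell\xi_ld_l(s_{p_l}-s_{p'_l})$$
for each edge $e$. Here $(p_l,p'_l)$ are the matched pairs, $d_l$ is half the difference of their rewards, and all signs are independent.

We claim that the probability that the helper passes its test while $\sum_ld_l^2<40V$ is at most $3e^{-\Lambda}$. A batch with $\mathrm{SS}<m\sigma^2/8$ passes with probability at most $e^{-\epsilon m\sigma^2/16}\le e^{-\Lambda}$. For any other batch, let $u$ be a median, and let $y_1,\dots,y_\ell$ be the rewards at $p_1,\dots,p_\ell$. These are sampled without replacement, so $\sum_l(y_l-u)^2\ge\ell\sigma^2/32$ except with probability $e^{-\Lambda}$.

Now reveal the partners one at a time. Each lies weakly on the opposite side of $u$ from $y_l$ with conditional probability at least $(m-2\ell)/(2m)\ge1/4$, and in that case $4d_l^2\ge(y_l-u)^2$. A second Chernoff bound gives $\sum_ld_l^2\ge\ell\sigma^2/1024\ge40V$, except with probability $e^{-\Lambda}$. This proves the claim.

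**Step 3: Turning one edge into Gaussian noise.** Put $\nu=328\Lambda^2\ell V$. Split $Z$ into independent Gaussian vectors with independent coordinates:
$$Z=Z^0+\sum_eZ^e+Z^{\rm rest}.$$
The vector $Z^0$ has variances $v_n/2$. The vector $Z^e$ has variance $\nu$ on the two ranges of $e$ and vanishes elsewhere. This is possible because the $Z^e$ use variance at most $4\Lambda^2\nu$ at each position, which is at most $v_n/2$ by (2).

Fix an edge $e$ of a helper opened in frame $f$, and fix values $d_l$ with $\sum_ld_l^2\ge40V$. In this step, restrict all vectors to the positions from frame $f$ onward. We construct a random vector $\Xi_e$, whose law depends only on $e$ and the $d_l$, such that
$$d_{TV}\big(U_e+Z^e+Z^0,\ \ \Xi_e+G_ew_e+Z^0\big)\le C\sqrt Ve^{-\Lambda}.\tag{3}$$
Here $G_e\sim\mathcal N(0,V)$, and the three summands on each side are independent. The noise $Z^0$ appears on both sides, so it remains available for the other edges.

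Keep an initial segment of the indices with $40V\le\sum_ld_l^2\le41V$. The terms of the other indices are absorbed into $\Xi_e$. The kept terms equal
$$\Big(\sum_l\xi_ld_l\Big)w_e+K\xi,$$
where column $l$ of the matrix $K$ is $d_l[(s_{p_l}-s_c)-(s_{p'_l}-s_{c'})]$. This column is supported on the two ranges and has squared norm at most $8\Lambda^2\ell d_l^2$. Hence $\|K\|_{\rm op}^2\le\nu$, and we may write $Z^e=K\omega+Z'$ with $\omega$ standard Gaussian and $Z'$ independent of $\omega$.

The laws $\mathcal N(1,1)$ and $\mathcal N(-1,1)$ have a common component of mass $2\bar\Phi(1)>0.3$. We can therefore generate the pairs $(\xi_l,\xi_l+\omega_l)$ so that each index is independently *hidden* with probability $0.3$, and for a hidden index $\xi_l$ is a fair sign independent of $\xi_l+\omega_l$.

Condition on the hidden set, on $\xi+\omega$, on $Z'$, and on the signs that are not hidden. Then $U_e+Z^e$ is a fixed vector plus $Hw_e$, where $H=\sum_{l\text{ hidden}}\xi_ld_l$ is still a sum with independent fair signs. Its variance $D$ lies in $[6V,41V]$, except with probability $e^{-\Lambda}$.

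The vector $w_e$ has entries in $\{0,\pm1\}$ and is supported on frames $f,\dots,f+g(f)$. These frames contain at most $8\Lambda m\,g(f)$ positions. Each of them satisfies $\max\{n,b\}\ge m\max\{f,F\}\ge mF\,g(f)$. Thus
$$\sum_n\frac{w_e(n)^2}{v_n}\le\frac{8000\Lambda^4}F=\frac1{8\Lambda}.$$
It follows that $\mathrm{Cov}(Z^0)\succeq4\Lambda w_ew_e^\top$. So we may write $Z^0=\zeta w_e+Z''$, with $\zeta\sim\mathcal N(0,4\Lambda)$ independent of $Z''$.

By Lemma 3, the law of $H+\zeta$ is within $C\sqrt Ve^{-\Lambda}$ of $\rho*\mathcal N(0,D/2)$. Since $D/2\ge V+4\Lambda$, the latter is the law of $H'+G_e+\zeta$ for some independent $H'$. Recombine $\zeta w_e+Z''$ into $Z^0$, and absorb $H'w_e$ and the fixed vector into $\Xi_e$. Averaging over the conditioning proves (3).

**Step 4: Replacing all edges.** Replace $U_e+Z^e$ by $\Xi_e+G_ew_e$, one edge at a time. When $\sum_ld_l^2<40V$, set $\Xi_e=0$.

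To compare two consecutive hybrids, condition on the run until the frame of $e$ is opened, and on the test and first shuffle of its helper. This fixes the $d_l$. The signs of $e$, the vector $Z^e$, and the coordinates of $Z^0$ from this frame onward have not yet been used. The rest of the run, including every later choice of the environment, depends on them only through $U_e+Z^e+Z^0$. So (3) applies, outside the event bounded in Step 2. If the frame is never opened or the test fails, the replacement has no effect.

There are at most $2T^2$ edges, and $V\le T$. The total error, including Step 1, is therefore at most $CT^3e^{-\Lambda}$.

In the last hybrid, the action sequence is a randomized function of
$$O^*=\sum_{j=1}^{2m}x_js_{\pi(j)}+Z^0+\sum_eG_ew_e,$$
where $\pi$ is a uniform bijection onto the positions of the sensitive batch. This function generates the other batches, their tests and the $\Xi_e$ as the run proceeds. By Step 1, it is the same function for $x$ and for $x'$. The Gaussian part of $O^*$ has the fixed covariance
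$$\Sigma=\mathrm{diag}(v_n/2)+V\sum_ew_ew_e^\top .$$

**Step 5: Bounding the sensitivity.** Write $\|h\|_*^2=h^\top\Sigma^{-1}h$. For any decomposition $h=\sum_e\lambda_ew_e+h'$, the Cauchy–Schwarz inequality gives
$$\|h\|_*^2\le\frac1V\sum_e\lambda_e^2+2\sum_n\frac{h'(n)^2}{v_n}.$$
We call the right side the *cost* of the decomposition. For a lane $L$, let $\bar s_L$ be the average of $s_c$ over its $R$ cells. We use two decompositions.

(i) If $L$ and $L'$ are the two lanes of a helper, then $\bar s_L-\bar s_{L'}$ is the average of $\pm w_e$ over the $R$ edges joining them. The cost is $1/(RV)$.

(ii) If $L$ and $L'$ lie in the same frame, then the round-robin order makes $\bar s_L-\bar s_{L'}$ at most $1/R$ in absolute value, and it vanishes outside that frame. By (2), the cost is at most $8\Lambda m/(64\Lambda^2mR^2)\le1/(RV)$. The same bound holds for the difference between $\bar s_L$ and the average of $s_p$ over all positions $p$ of $L$.

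Start from any lane $L$ in a frame $f\ge f_*$. Move by (ii) to the first lane of a helper opened in frame $f$, and then by (i) to its second lane, in frame $f+g(f)$. Repeat until the frame exceeds $T$, where all the vectors $s_p$ vanish. Different steps use different edges and different frames, so their costs add. By Lemma 1(c),
$$\|\bar s_L\|_*^2\le\frac{CF\Lambda}{RV}\le\frac{C\Lambda^3}{V^2}=\frac{C\epsilon^2}{C_0^2\Lambda}.\tag{4}$$
By (4) and (ii), the average of $s_p$ over the sensitive batch has norm $\alpha\le C\epsilon/(C_0\sqrt\Lambda)$.

Now take a single position $p\le T$ of the sensitive batch. Let $L$ be the first lane of a helper opened in the frame containing $p$. Let $c$ be a cell of $L$ with $|p-c|\le4\Lambda^2\ell$. By (2), $\|s_p-s_c\|_*^2\le1/V$.

The Laplacian of the hypercube has spectral gap $2$. So any zero-sum vector $y$ on its vertices can be written as $\sum_{e=\{u,u'\}}\lambda_e(\mathbf 1_u-\mathbf 1_{u'})$ with $\sum_e\lambda_e^2\le\|y\|^2/2$. Taking $y=\mathbf 1_c-\mathbf 1_L/R$ gives $\|s_c-\bar s_L\|_*^2\le1/(2V)$. Together with (4), this yields
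$$\beta^2:=\max_p\|s_p\|_*^2\le\frac{C\epsilon}{C_0\Lambda}.$$

Apply Lemma 4 to $\Sigma^{-1/2}O^*$. For large $C_0$ it gives $\epsilon_1\le C\epsilon/C_0\le\epsilon/2$. Including the errors of Step 4 in both runs, the additive term is at most $CT^3e^{-\Lambda}\le\delta$. ∎

## Appendix B: Omitted Regret Proofs

### B.1 Proof of Theorem 3

Draw an infinite i.i.d. list of rewards for each arm in advance, and first ignore the tests. Each scheduler applies to its list a permutation that is independent of the values. The delivered lists are therefore independent and i.i.d. with the correct distributions, and the actions have exactly the law of $\mathrm{TS}_b$.

Every batch satisfies $\mathrm{SS}(x)\ge\frac12\sum_{j\le m}(x_{2j}-x_{2j-1})^2$. The right side is a sum of independent terms with mean at least $m\sigma^2$. So a test fails with probability at most $e^{-m\sigma^2/8}+e^{-\epsilon m\sigma^2/8}\le2e^{-\Lambda}$. There are at most $2NT$ tests, and $4NTe^{-\Lambda}\le\delta/T$.

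For the regret, the $b$ additional pre-pulls per arm cost $b\sum_i\Delta_i$, and aborts cost at most $\delta$ in expectation. ∎

### B.2 Proof of Corollary 1

Pre-pull each arm $B$ times and round these rewards to multiples of $1/k$. Add $\mathrm{Lap}(2/\epsilon)$ noise to their histogram, divide by $B$, and project in $\ell_1$ onto the probability simplex. The result $\hat P$ and the rounded reward law $\bar P$ satisfy
$$\mathbb E\,d_{TV}(\hat P,\bar P)\le C\big(\sqrt{k/B}+k/(\epsilon B)\big).$$
Start the arm's queue with $4b$ independent draws from $\hat P$. These form the batches of the first $F$ frames, for which we skip the tests. Run $\mathrm{TS}_0$ through the schedulers, as in steps 3 and 4 of Algorithm 2.

*Privacy.* A pre-pulled reward affects the run only through the private histogram. Any other reward enters in a frame $f_*>F$. All positions from that frame onward exceed $b$, so the proof of Theorem 2 applies unchanged.

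*Accuracy.* Aborts are bounded as in B.1. Replacing the synthetic rewards by rounded fresh rewards costs at most $4b\,\mathbb E\,d_{TV}(\hat P,\bar P)$ per arm.

Now undo the rounding one arm at a time, conditioning on all the lists and shuffles. Each running sum moves by at most $4b/k$. By Lemma 2, the law of the actions moves by at most
$$\frac{4b}k\Big(\sum_{n\le T}\frac{(10\Lambda)^3}n\Big)^{1/2}+8Te^{-\Lambda}\le\frac{Cb\Lambda^2}k+8Te^{-\Lambda}.$$
After these changes the delivered lists are exactly i.i.d. Choose $k=\Theta(Nb\Lambda^2/\gamma)$ and $B=\Theta(k(Nb/\gamma)^2)$ with large enough constants. Since $b\ge1/\epsilon$, the total error is at most $\gamma$. ∎

## Appendix C: Omitted Lower Bound Proofs

Both proofs use a standard coupling argument [ASZ18]. If $\delta\le\epsilon\le1$, passing to a neighboring environment changes any probability by at most $e^\epsilon-1+\delta\le3\epsilon$. So if two random environments can be coupled to be $J$ neighbor steps apart on average, the probability of any event differs by at most $3\epsilon J$.

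### C.1 Proof of Theorem 4

We choose small absolute constants $\lambda$, $c_1$ and $c_0$, in that order. Put $n=\lfloor c_1/(\sigma\epsilon)^2\rfloor$ and $q=1/(100n\epsilon)$. For small $c_0$, the number $n$ is large, $q\le\sigma^2$, and $q\sqrt n\le1/2$. Suppose that a copy has $B\le n$ pre-pulls.

Let $P_0$ be uniform on $\{\frac12-\sigma,\frac12+\sigma\}$. Let $P_1$ equal $1$ with probability $q$ and follow $P_0$ otherwise. Both variances lie in $[\sigma^2,2\sigma^2]$, and the means differ by $q/2$. Number the rounds from the end of the pre-pulls. Let $A$ be the event that arm 1 is played in more than half of the rounds $n+1,\dots,2n$.

We show below that $\mathrm{TS}_b$ has $\Pr[A]\ge0.9$ on the instance $(P_1,P_0)$. By symmetry, $\Pr[A]\le0.1$ on $(P_0,P_1)$. For the copy, the two probabilities must then differ by at least $0.6$. However, $A$ involves at most $4n$ rounds in total, and the two instances can be coupled to differ in at most $8nq$ of them on average. So the difference is at most $24nq\epsilon=0.24$, a contradiction.

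*Both arms are played often.* Put $z_{i,k}=(S_{i,k}-\frac{k+1}2)/\sqrt{k+1}$, so that at count $k$ we have $\Pr[\theta_i>\frac12]=\Phi(z_{i,k})$. For $k\le3n$, the mean of $z_{i,k}$ lies in $[-\frac12,\frac12]$. Chebyshev's inequality gives $\Pr[z_{i,k}>1]\le8\sigma^2$. Hoeffding's inequality and the bound $1/\Phi(z)\le C(1+|z|)e^{z^2/2}$ give $\mathbb E[1/\Phi(z_{i,k})]\le C$.

Among the first $n$ rounds, count those before which arm $i$ has been played fewer than $\lambda n$ times since the pre-pulls. If the other arm has $z\le1$ in such a round, arm $i$ is played with probability at least $\Phi(z_{i,k})\Phi(-1)$. So there are at most $C\lceil\lambda n\rceil$ rounds of this kind in expectation.

Every other counted round either plays arm $i$, or plays the other arm at a count where its $z$ exceeds $1$. There are at most $\lceil\lambda n\rceil+8\sigma^2n$ of these in expectation. By Markov's inequality, both arms have count at least $\lambda n$ after round $n$ with probability at least $0.98$.

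*Arm 1 is favored.* By Kolmogorov's inequality, with probability at least $0.98$, both arms satisfy $|S_{i,k}-k\mu_i|\le25\sigma\sqrt n$ for all $k\le3n$. On the two events, throughout rounds $n+1,\dots,2n$, each posterior mean is within
$$\frac{25\sigma\sqrt n+1}{\lambda n}\le\frac{25\sqrt{c_1}+\epsilon}{\lambda n\epsilon}\le\frac q8$$
of $\mu_i$. Each of these rounds then plays arm 1 with conditional probability at least $\frac12+q\sqrt{\lambda n}/C$.

Condition on the reward lists and the first $n$ rounds. By Azuma's inequality, $A$ fails with probability at most $\exp(-\lambda q^2n^2/C)$. Since $qn=1/(100\epsilon)$, this is at most $0.01$ for small $c_0$. Hence $\Pr[A]\ge0.9$. ∎

### C.2 Proof of Theorem 5

Put $k_0=T^{1/5}$, $\Delta=\sqrt{(\log T)/k_0}$ and $q=4/k_0$. Suppose that a copy has $B\le k_0/2$ pre-pulls. Arm 1 is $\mathrm{Bernoulli}(\frac12+\Delta)$. Arm 2 follows either
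$$P_0=\mathrm{Bernoulli}(\tfrac12)\qquad\text{or}\qquad P_1=(1-q)P_0+q\,\mathrm{Unif}[0,1].$$
All three laws lie in $\mathcal D_{1/3}$ for large $T$.

By Hoeffding's maximal inequality on dyadic blocks, with probability $1-o(1)$ we have $|S_{i,k}-k\mu_i|\le(\log T)^{1/4}\sqrt k$ for both arms and all $k\le T$. We work on this event. For $t\ge k_0/2$, the index of arm $i$ is then $\mu_i+(1+o(1))\sqrt{2\log t/n_i}$.

Let $t\in[\sqrt T/2,T/2]$. The index of arm 1 is at least $\mu_1$, so $n_2\le(2+o(1))\log t/\Delta^2$ in round $t$. Hence $n_1\ge t/2$, and the index of arm 1 equals $\mu_1+O(T^{-1/4}\sqrt{\log T})$.

For $t\ge\sqrt T$, arm 1 is played in some round of $[t/2,t]$. Comparing the indices in that round gives the matching bound $n_2\ge(2-o(1))\log t/\Delta^2$. So $n_2\sim k_0$ in rounds $\sqrt T$ through $2\sqrt T$, and $n_2\sim2k_0$ in round $T/2$.

It follows that there is a first round $t\in(\sqrt T,T/2]$ with $a_{t-1}=1$ and $a_t=2$. Let $k$ be the count of arm 2 just before it. The two indices cross between rounds $t-1$ and $t$, while the index of arm 2 moves by $O(1/t)$. Therefore
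$$\hat S:=k\big(\mu_1-\sqrt{2\log t/k}\big)=S_{2,k}+O\big(T^{-1/20}\sqrt{\log T}\big).$$
The quantity $\hat S$ is a function of the actions. Let $A$ be the event that such a round exists, that $k\le3k_0$, and that $\hat S$ is within $T^{-1/25}$ of an integer.

Under $P_0$, UCB1 has $\Pr[A]=1-o(1)$. Under $P_1$, a uniform reward occurs among the first $k_0/2$ with probability $1-e^{-2}-o(1)$. The first $3k_0$ rewards contain at most 12 uniform ones in expectation, and each nonempty partial sum of these is uniform modulo one. With probability $1-o(1)$, none of these sums is within $2T^{-1/25}$ of an integer. Hence $\Pr[A]\le e^{-2}+o(1)$.

For the copy, the two probabilities must therefore differ by at least $1-e^{-2}-0.2-o(1)>0.6$. However, $A$ depends on the rewards of arm 2 only through the first $B+3k_0\le4k_0$ of them. These can be coupled to differ in at most 16 entries on average. So the difference is at most $48\epsilon\le0.48$, a contradiction. ∎
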